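# Optimal Conversion of Conditional Independence Tests into Conditional Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations must be discarded in order to run a conditional independence test on two samples of fixed sizes. The conversion of Lee, Cha and Kim discards of order $\sqrt{n\log(1/\varepsilon)}$ out of $n$ observations and loses $O(\varepsilon)$ in power. We first prove a hardness result: under their assumptions this loss is unavoidable, and with many small groups almost the whole sample must be discarded. We then consider tests whose size and power vary by at most $\delta$ as the group proportion changes, where $\delta\ge n^{-1/2}\log n$. For these tests we find the exact exponent of the optimal error for each number $D$ of discarded observations, up to the point where the error reaches $\delta^{1-o(1)}$. The exponent is the distribution function of the quarter-circle law. In particular, the error vanishes if and only if $D\gg\sqrt{n/\log(1/\delta)}$. The upper bound uses one black-box call to the test and needs no stability or smoothness. The lower bound holds for every two-sample test.

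## 1 Introduction

### 1.1 Problem Setup

Conditional two-sample testing asks whether two populations share the conditional law of a response $Y$ given covariates $X$. It is used, for example, to check the covariate shift assumption. We observe independent i.i.d. samples of sizes $n_1$ and $n_2$ from a pair $P=(P^{(1)},P^{(2)})$ of laws of $(X,Y)$, and we test
$$H_0:\ P^{(1)}_{Y|X}=P^{(2)}_{Y|X}.$$
Write $n=n_1+n_2$ and $\lambda_n=n_1/n$.

If $Z\in\{1,2\}$ denotes the group label, then $H_0$ says that $Y$ and $Z$ are independent given $X$. It is therefore natural to reuse a conditional independence test $\psi$. The guarantees of such a test, however, concern i.i.d. triples $(X,Y,Z)$, for which the group sizes are random.

Let $P_\lambda$ be the law of $(X,Y,Z)$ when $\mathbb P(Z=1)=\lambda$ and $(X,Y)\mid Z=j$ has law $P^{(j)}$. Suppose that $\psi$ takes $N=n-D$ triples, and let $\beta_\psi(P,\lambda)$ be its rejection probability under $P_\lambda^{\otimes N}$. Let $h_P(k)$ be its rejection probability on $k$ labelled draws from $P^{(1)}$ and $N-k$ from $P^{(2)}$, presented in uniformly random order. Then
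$$\beta_\psi(P,\lambda)=\mathbb E\,h_P(N_1),\qquad N_1\sim\mathrm{Bin}(N,\lambda).\tag{1}$$
The two samples can supply a dataset with count $k$ exactly when $k$ lies in the window
$$W=\{n_1-D,\dots,n_1\}.$$

Lee, Cha and Kim (2024, Algorithm 1) draw $N_1\sim\mathrm{Bin}(N,\lambda_n)$, run $\psi$ if $N_1\in W$, and accept otherwise. We call this the *binomial conversion*. It preserves the level, and its loss in power is at most the overflow probability $p_{\rm of}=\mathbb P(N_1\notin W)$. When the group sizes are comparable, $p_{\rm of}\to0$ requires $D\gg\sqrt n$. Those authors identify the discarded data as a drawback, and they avoid it only for statistics that are stable under the replacement of about $\sqrt n$ observations. We ask how far their conversion can be improved.

### 1.2 An Overview of Our Results

Our first contribution is a hardness result. Theorem 1 gives problems in which every test based on the fixed-size samples loses essentially $(1-\alpha)p_{\rm of}$ in power, where $\alpha$ is the level. The null class there contains all nulls with a bounded covariate density ratio. Theorem 2 shows that a loss remains even when $\psi$ has power one.

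Theorem 1 also covers $K$ groups, an extension that Lee, Cha and Kim propose for future work. With $m$ observations per group, a phase transition occurs at $m\asymp\log K$. For fixed $m$, a lossless conversion can keep only about $n^{m/(m+1)}$ observations.

Our main contribution concerns tests whose size is within $\delta$ of $\alpha$, and whose power is similarly accurate, over a range of group proportions. This is the kind of guarantee that a uniform limit theorem provides. Put
$$\sigma^2=\frac{n_1n_2}{n},\qquad D_\delta=\frac{4\sigma}{\pi}\sqrt{2\log(1/\delta)},\qquad \Psi(s)=\frac4\pi\int_0^s\sqrt{1-x^2}\,dx,$$
and, for $0\le D\le D_\delta$,
$$H=\Psi(D/D_\delta)\log(1/\delta).\tag{2}$$
Theorems 3 and 4 show that the optimal worst-case error of conversion lies between
$$c\,e^{-H}\quad\text{and}\quad C\,e^{-H+3\sqrt H}.$$
This has two consequences.

- The error vanishes if and only if $D\gg\sqrt{n/\log(1/\delta)}$. Uniformly asymptotically exact tests therefore need only $o(\sqrt n)$ discarded observations.
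- For $n_1=n_2$, the error reaches $\delta^{1-o(1)}$ with $2/\pi$ times the number of discarded observations that the binomial conversion needs with exact binomial tails. The factor $2/\pi$ is optimal.

### 1.3 Literature Review

The closest work is Lee, Cha and Kim (2024). Their conversion builds on a de-Poissonization argument of Neykov, Balakrishnan and Wasserman (2021), and their stability condition uses a coupling of Chung and Romano (2013). Other conditional two-sample tests are constructed directly, including those of Yan, Li and Zhang (2022), Hu and Lei (2024), Bordino and Berrett (2025) and Gao et al. (2026). We know of no earlier lower bound for the conversion itself.

Fixed and random sample sizes are also compared in the theory of statistical experiments. If the distribution can be estimated well enough, then $\sqrt n$ additional observations carry negligible information (Le Cam, 1974; Axelrod et al., 2022). Low and Zhou (2007) give Besov classes in which Poissonization fails. Those results concern the size of the model, whereas our upper bound assumes only a property of the test.

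The case $\delta=0$ is classical. If $\beta_\psi(P,\cdot)=\alpha$ on an interval, completeness of the binomial family gives $h_P\equiv\alpha$ (Lehmann and Scheffé, 1950), and nothing has to be discarded. Theorems 3 and 4 give a sharp quantitative form of this fact.

Several of our tools come from elsewhere. The hard alternatives use the polynomial secret sharing of Shamir (1979). Our sampling distribution is built from the window of Dolph (1946) and van der Maas (1954), which we represent through the telegraph process (Kac, 1974). The range $D\ll D_\delta$ is related to the extremal problems of Logan (1965) for high-pass functions. The lower bound uses a potential-theoretic argument of the kind found in Saff and Totik (1997). Duality and complex analysis were combined for a related binomial problem by Polyanskiy, Suresh and Wu (2017).

## 2 Hardness Result

We state the first result for $K\ge2$ groups of sizes $n_1,\dots,n_K$ with sum $n$. Here $\lambda$ is a probability vector, $\lambda_n=(n_j/n)_{j\le K}$, and
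$$p_{\rm of}=\mathbb P(N_j>n_j\text{ for some }j),\qquad (N_1,\dots,N_K)\sim\mathrm{Multinomial}(N,\lambda_n).$$
The binomial conversion extends directly and again loses at most $p_{\rm of}$ in power.

Let $\mathcal P_{0,\Gamma}$ consist of all $K$-tuples of laws on $\mathbb R^2$ that share a conditional law of $Y$ given $X$ and satisfy $P_X^{(i)}\le\Gamma P_X^{(j)}$ for all $i,j$.

**Theorem 1.** *Let $1\le N\le n$, $\Gamma\ge1$ and $\alpha,\varepsilon\in(0,1)$. There is a finite class $\mathcal Q$ of absolutely continuous alternatives with the following properties. In each alternative, $X$ is uniform on $[0,1)$ in every group, and any two groups are at total variation distance at least $1-\varepsilon$. Moreover:*

*(i) Some test $\psi$ on $N$ triples satisfies $\beta_\psi(P,\lambda)\le\alpha$ for all $P\in\mathcal P_{0,\Gamma}$ and all $\lambda$, and*
$$\min_{Q\in\mathcal Q}\beta_\psi(Q,\lambda_n)\ge\alpha+(1-\alpha)p_{\rm of}-\varepsilon-\mathbb P\Big(\max_jN_j>N-\Gamma/\alpha\Big).$$

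*(ii) Every test $\phi$ based on the $K$ fixed-size samples that has level $\alpha$ over $\mathcal P_{0,\Gamma}$ satisfies $\min_{Q\in\mathcal Q}\mathbb E_Q\phi\le\alpha+\varepsilon$.*

For two groups of comparable sizes, the last probability in (i) is exponentially small in $N$. The guarantee of the binomial conversion is thus sharp up to the factor $1-\alpha$. In particular, when $N=n$, a conditional independence test can have power tending to one while every two-sample test is powerless.

The effect is much larger with many groups. Say that conversion *succeeds* if $p_{\rm of}\to0$. Say that it *fails* if, along some sequence of problems, a level-$\alpha$ test on $N$ triples has minimum power tending to one, while every level-$\alpha$ test on the fixed-size samples has minimum power at most $\alpha+o(1)$.

**Corollary 1.** *Let $n_1=\dots=n_K=m$ and $K\to\infty$.*

*(i) For fixed $m$, conversion succeeds if $N\ll K^{m/(m+1)}$ and fails if $N\gg K^{m/(m+1)}$.*

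*(ii) Suppose that $m/\log K\to\mu\in(0,\infty)$ and $N/n\to x\in(0,1)$. Conversion succeeds if $\mu(x-1-\log x)>1$ and fails if $\mu(x-1-\log x)<1$.*

From now on $K=2$. For a null class $\mathcal P_0$ and an alternative class $\mathcal P_1$, the risk of a two-sample test is
$$R(\phi;\mathcal P_0,\mathcal P_1)=\sup_{P\in\mathcal P_0}\mathbb E_P\phi+\sup_{Q\in\mathcal P_1}\mathbb E_Q(1-\phi).$$

**Theorem 2.** *Let $1\le N\le n$, $\alpha,\varepsilon\in(0,1)$ and $\emptyset\ne\Lambda\subseteq[0,1]$. Put*
$$p=\max\Big\{\alpha,\ \sup_{\lambda\in\Lambda}\mathbb P\big(\mathrm{Bin}(N,\lambda)\in W\big)\Big\}.$$
*There are a null pair $P_0$, a finite alternative class $\mathcal Q$ and a test $\psi$ on $N$ triples such that $\beta_\psi(P_0,\lambda)\le\alpha$ and $\beta_\psi(Q,\lambda)=1$ for all $\lambda\in\Lambda$ and $Q\in\mathcal Q$, while*
$$\inf_\phi R(\phi;\{P_0\},\mathcal Q)\ge\alpha/p-D/N-\varepsilon.$$

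For $\Lambda=\{\lambda_n\}$ we have $p=\max\{\alpha,1-p_{\rm of}\}$. If the group sizes are comparable and $D=O(\sqrt n)$, the risk stays above $\alpha$ by a constant. Hence $D\gg\sqrt n$ is necessary for preserving level and consistency over classes that may depend on $n$. Any improvement must use more information about $\psi$.

## 3 Approach via Calibration

### 3.1 Algorithm and Guarantees

Fix $\alpha\in(0,1)$ and $c_0\in(0,1/2)$, and let $\Lambda_0=[c_0/2,1-c_0/2]$. Throughout this section we assume
$$c_0\le\lambda_n\le1-c_0,\qquad n^{-1/2}\log n\le\delta\le\tfrac12,\qquad0\le D\le D_\delta,\qquad n\ge n_0.\tag{3}$$
The threshold $n_0$ and the positive constants $c,C$ depend only on $\alpha$ and $c_0$.

**Definition 1 (Calibration).** A test $\psi$ is *$\delta$-calibrated at $P$ with value $b\in[0,1]$* if
$$|\beta_\psi(P,\lambda)-b|\le\delta\big(1+\sqrt n\,|\lambda-\lambda_n|\big)\quad\text{for all }\lambda\in\Lambda_0.$$

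The definition covers three situations.

- If the size is within $\delta$ of $\alpha$ on $\Lambda_0$, it holds with $b=\alpha$.
- If the power is at least $1-\delta$ on $\Lambda_0$, it holds with $b=1$.
- If the power is within $\delta$ of a local power curve $g(\lambda)$ with Lipschitz constant at most $\log n$, it holds with $b=g(\lambda_n)$.

Our conversion draws the count $k$ from a distribution supported on $W$, so it never overflows. By (1), calibration controls the slowly varying part of $h_P-b$. The distribution of $k$ is designed to average out the rapidly varying part.

The distribution is built from the following variable. Let $V$ be a $\{-1,1\}$-valued Markov process with a uniform initial state that switches sign at rate $a\ge0$. Write $\mathrm{Tel}(\tau,a)$ for the law of $\int_0^\tau V(x)\,dx$ conditional on $V(\tau)=V(0)$. It is supported on $[-\tau,\tau]$. We also write $\operatorname{sinc}x=(\sin x)/x$ and
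$$L=\sqrt{2\log(1/\delta)},\qquad t=\frac D{2\sigma},\qquad s=\frac D{D_\delta}=\frac{\pi t}{2L},\qquad A=tL.$$

> **Algorithm 1.** Converting a calibrated test
>
> **Require:** the two samples, a test $\psi$ on $N=n-D$ triples, and $\delta$.
>
> 1. If $A\le6$, set $T=0$ and go to Step 5.
> 2. Set $\rho=1-5/A$, $J=\lceil\sqrt A\rceil$, $\tau=\rho t/J$, and $a_j=\rho L\sqrt{1-(sj/J)^2}$ for $j=1,\dots,J$.
> 3. Draw independent $T_j\sim\mathrm{Tel}(\tau,a_j)$ and $U_1,U_2\sim\mathrm{Unif}[-1/L,1/L]$. Set $T^\circ=\sum_jT_j+U_1+U_2$.
> 4. With probability $\chi(T^\circ)$, where $\chi(x)=e^{-x^2/(2A)}\operatorname{sinc}^2(x/t)$, set $T=T^\circ$. Otherwise return to Step 3.
> 5. Let $k$ be the integer nearest to $n_1-D/2+\sigma T$.
> 6. Take $k$ observations from the first sample and $N-k$ from the second. Label and shuffle them, and return the decision of $\psi$.

Since $|T^\circ|\le\rho t+2/L\le t$, we always have $k\in W$.

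**Theorem 3.** *Assume (3), and let $\phi$ be the output of Algorithm 1. For every pair $P$ at which $\psi$ is $\delta$-calibrated with value $b$,*
$$|\mathbb E_P\phi-b|\le C\,e^{-H+3\sqrt H}.$$

**Example 1 (Generalized covariance measure).** Shah and Peters (2020, Theorem 6) give conditions under which their statistic, with estimated regression functions, is asymptotically standard normal uniformly over a null class. Suppose that these conditions hold on $\{P_\lambda:P\in\mathcal P_0,\ \lambda\in\Lambda_0\}$. Their test is then $\delta_n$-calibrated on $\mathcal P_0$ with value $\alpha$, for some $\delta_n\to0$ satisfying (3). Taking $D=\lfloor\sqrt n/\log^{1/4}(1/\delta_n)\rfloor=o(\sqrt n)$ gives $H\to\infty$. The resulting two-sample test is uniformly asymptotically exact, however unstable the regression estimators are.

### 3.2 Optimality

The next theorem shows that the exponent $H$ cannot be improved. It applies even to tests that use all $n$ observations and know both hypothesis classes.

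**Theorem 4.** *Assume (3). There are a null pair $P_0$, a finite alternative class $\mathcal Q$ and a test $\psi$ on $N$ triples such that*
$$|\beta_\psi(P_0,\lambda)-\alpha|\le\delta\quad\text{and}\quad\beta_\psi(Q,\lambda)=1\qquad\text{for all }\lambda\in[0,1],\ Q\in\mathcal Q,$$
*while*
$$\inf_\phi R(\phi;\{P_0\},\mathcal Q)\ge\alpha+c\,e^{-H}.$$
*All these laws are absolutely continuous, and $X$ is uniform in both groups.*

Let $\mathcal E(D,\delta)$ be the supremum of $\inf_\phi R(\phi;\mathcal P_0,\mathcal P_1)-\alpha$ over all problems that admit a test on $n-D$ triples which is $\delta$-calibrated with value $\alpha$ on $\mathcal P_0$ and with value $1$ on $\mathcal P_1$.

**Corollary 2 (Quarter-circle law).** *Along any sequence satisfying (3), $\mathcal E(D,\delta)\to0$ if and only if $D\sqrt{\log(1/\delta)/n}\to\infty$. In that case*
$$\mathcal E(D,\delta)=\delta^{(1+o(1))\Psi(D/D_\delta)}.$$
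*If in addition $D=o(D_\delta)$, then*
$$D=(1+o(1))\sqrt{\frac{2n_1n_2}{n}}\;\frac{\log(1/\mathcal E(D,\delta))}{\sqrt{\log(1/\delta)}}.$$

For comparison, let $n_1=n_2$, fix $s$, and let $\delta\to0$. The Berry–Esseen theorem gives $p_{\rm of}=\delta^{4s^2/\pi^2+o(1)}$. The type II error of the binomial conversion is at least this large, whatever the test. The exponents of $\delta$ compare as follows.

| $s=D/D_\delta$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| Binomial conversion, $4s^2/\pi^2$ | 0.004 | 0.025 | 0.101 | 0.405 |
| Optimal conversion, $\Psi(s)$ | 0.127 | 0.315 | 0.609 | 1 |

### 3.3 Coupling Stability

The same analysis identifies the scale of stability needed to discard nothing. Let $\psi$ now take $n$ triples. Run on the shuffled pooled samples, it rejects with probability $h_P(n_1)$. Define
$$\Delta_m(P)=\max_{|k-n_1|\le m}|h_P(k)-h_P(n_1)|.$$
This measures the effect of replacing at most $m$ observations of one group by fresh draws from the other.

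**Corollary 3.** *Assume (3) with $D=2m$, and let $H$ be as in (2). If a test on $n$ triples is $\delta$-calibrated at $P$ with value $b$, then*
$$|h_P(n_1)-b|\le\Delta_m(P)+C\,e^{-H+3\sqrt H}.$$

Stability at any scale $m\gg\sqrt{n/\log(1/\delta)}$ therefore suffices. The next example shows that stability at a smaller scale does not.

**Example 2 (Insufficient stability).** Let $a=\min(\alpha,1-\alpha)$ and $y=C\sqrt{\log(1/\delta)/n}$. Reject with probability $\alpha+a\cos\{y(N_1-n_1)\}$, where $N_1$ counts the labels equal to 1. For $C$ large, inequality (11) below shows that the size is within $\delta$ of $\alpha$ on $\Lambda_0$, for every $P$. Moreover, $\Delta_m(P)\le ym\to0$ whenever $m\ll\sqrt{n/\log(1/\delta)}$. On the fixed-size samples, the size is nevertheless $\alpha+a$.

## 4 Conclusion

If only the level and power of a conditional independence test are known, the binomial conversion is essentially optimal. If the test is also calibrated across group proportions, fewer observations need to be discarded, and the quarter-circle law gives the exact trade-off.

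The results have limits. The hard problems depend on $n$ and are not smooth, so they restrict general conversions and do not rule out better ones for a particular smooth model. We have not treated $\delta<n^{-1/2}\log n$, or the exact exponent for more than two groups.

Algorithm 1 is also designed for asymptotics, and its constants are not optimized. At a given sample size, one can use a computable bound instead. If $k$ is drawn from a distribution $w$ on $W$, then (1) shows that for any $\lambda_i\in\Lambda_0$ and real $\nu_i$,
$$|\mathbb E_P\phi-b|\le\Big\|w-\sum_i\nu_i\,\mathrm{Bin}(N,\lambda_i)\Big\|_1+\delta\sum_i|\nu_i|\big(1+\sqrt n|\lambda_i-\lambda_n|\big).$$
On a fixed grid of $\lambda_i$, minimizing the right side is a linear program. We have not studied its numerical performance.

## Appendix

**Overview.** Appendix A proves the results of the main text. Appendix B contains the supporting lemmas.

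**Notation.** We write $[x]$ for the integer nearest to $x$, with ties rounded up, and $x_+=\max(x,0)$. Under (3), we have $L^2\le\log n$, $D=O(\sqrt{n\log n})$ and $N\ge n/2$. A change of variables in (2), together with $s\le\Psi(s)\le4s/\pi$, gives
$$H=\int_0^t\sqrt{L^2-\pi^2x^2/4}\,dx=\frac{L^2}{\pi}\Big(\arcsin s+s\sqrt{1-s^2}\Big),\qquad\frac\pi4A\le H\le A.\tag{4}$$

## A Proofs

### A.1 Proof of Theorem 1

Take $\mathcal Q$, the sets $S_f$ and the uniform law $U$ from Lemma 1. Since $(U,\dots,U)\in\mathcal P_{0,\Gamma}$, part (ii) follows from that lemma.

For part (i), let $E$ be the event that $N_j>n_j$ for some $j$ and that $\max_jN_j\le N-\Gamma/\alpha$. Outside $E$, reject with probability $\alpha$.

On $E$, let $j$ be the first group with $N_j>n_j$, and consider its first $n_j$ observations. If they lie in $[0,1)^2$ and have distinct values of $\bar X$, let $S=S_f$, where $f$ is the interpolating polynomial of degree less than $n_j$. Otherwise let $S=\emptyset$. Reject if the next observation of group $j$ lies in $S$ and no observation of any other group does.

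**Level.** Condition on labels in $E$ and on the observations that define $S$. Put $r=P^{(j)}(S)$ and $M=N-N_j\ge\Gamma/\alpha$. Under the null, the conditional laws agree, so $P^{(i)}(S)\ge r/\Gamma$ for every $i$. The rejection probability is at most
$$r(1-r/\Gamma)^M\le re^{-rM/\Gamma}\le\Gamma/M\le\alpha.$$
The test thus has level $\alpha$ conditionally on the labels, and hence for every $\lambda$.

**Power.** Under $Q\in\mathcal Q$ and on $E$, the test fails to reject only in two cases. Two of the $n_j$ values of $\bar X$ may coincide, or an observation of another group may fall in $S_{f_j}$. These events have total probability at most $n^2/(2q)+Nn/q\le\varepsilon$. The power is therefore at least $\alpha+(1-\alpha)\mathbb P(E)-\varepsilon$, which gives (i). ∎

### A.2 Proof of Corollary 1

Let $\Sigma=K\,\mathbb P\{\mathrm{Bin}(N,1/K)>m\}$. Mallows (1968) proved that multinomial counts satisfy $\mathbb P(N_j\le m\ \forall j)\le\prod_j\mathbb P(N_j\le m)$. With the union bound, this gives
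$$1-e^{-\Sigma}\le p_{\rm of}\le\Sigma.$$

In case (i), $\Sigma$ is nondecreasing in $N$, and $\Sigma\sim N^{m+1}/\{K^m(m+1)!\}$ when $1\ll N\ll K$. In case (ii), the Chernoff bound and Stirling's formula for the probability of the single value $m+1$ give $\Sigma=K^{1-\mu(x-1-\log x)+o(1)}$. Hence $p_{\rm of}$ tends to 0 or 1 in the stated regimes.

In the regimes where it tends to 1, we have $N\to\infty$ and $\mathbb P(\max_jN_j>N/2)\le K2^NK^{-N/2}\to0$. Apply Theorem 1 with $\Gamma$ fixed and $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 2

Apply Lemma 2 with tolerance $\varepsilon'=\alpha\varepsilon/2$, $a=(\alpha-\varepsilon')/p$ and $h=a\mathbb 1_W$. By (1), the size is at most $ap+\varepsilon'=\alpha$ for $\lambda\in\Lambda$. Every two-sample test has risk at least $a-D/N-\varepsilon'$. Since $p\ge\alpha$, this is at least $\alpha/p-D/N-\varepsilon$. ∎

### A.4 Proof of Theorem 3 and Corollary 3

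Both results follow from one claim.

**Claim.** *Let $n-D\le N\le n$ and $|k_0-N\lambda_n|\le D/2$. Suppose that $v:\mathbb Z\to[-1,1]$ satisfies*
$$|\mathbb E\,v(\mathrm{Bin}(N,\lambda))|\le\delta(1+\sqrt n|\lambda-\lambda_n|)\quad\text{for all }\lambda\in\Lambda_0.$$
*Then the variable $T$ of Algorithm 1 satisfies $|\mathbb E\,v([k_0+\sigma T])|\le Ce^{-H+3\sqrt H}$.*

Take $v=h_P-b$, extended by zero. Theorem 3 is the case $N=n-D$ and $k_0=n_1-D/2$. Corollary 3 is the case $N=n$ and $k_0=n_1$, in which $|[k_0+\sigma T]-n_1|\le m$.

If $A\le6$, then $H\le6$ and the claim is trivial. Assume $A>6$, and put $u(x)=v([k_0+\sigma x])$.

**(i) Reduction to a Gaussian constraint.** Let $G\sim N(0,1)$ and $\bar u(z)=\mathbb E\,u(z+G)$. We show that
$$|\bar u(z)|\le C\delta(1+t+|z|)\quad\text{for all }z\in\mathbb R.\tag{5}$$
Set $\lambda=(k_0+\sigma z)/N$. Since $\sigma\le\sqrt n/2$ and $N\ge n/2$,
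$$|\lambda-\lambda_n|\le(t+|z|)/\sqrt n.$$
If $|\lambda-\lambda_n|>c_0/2$, then $\delta(t+|z|)\ge c_0/2$, and (5) follows from $|u|\le1$.

Otherwise $\lambda\in\Lambda_0$. Using $D/n\le t/\sqrt n$, we have
$$\big|N\lambda(1-\lambda)/\sigma^2-1\big|\le C(t+|z|)/\sqrt n.$$
By Lemma 4, the laws of $[N\lambda+\sigma G]$ and $\mathrm{Bin}(N,\lambda)$ are within $C(1+t+|z|)/\sqrt n$ in total variation. The hypothesis on $v$ and the bound $\delta\ge n^{-1/2}$ now give (5).

**(ii) The Fourier transform of $u\chi$.** Let $G_0\sim N(0,A-1)$ be independent of $G$. Put $G_1=G_0+G$ and $\gamma=A/(A-1)$. Given $G_1$, the variable $G_0$ has law $N(G_1/\gamma,1/\gamma)$. Hence $\mathbb E(e^{i\gamma\xi G_0}\mid G_1)=e^{i\xi G_1-\gamma\xi^2/2}$ for real $\xi$, and
$$\mathbb E\{u(G_1)e^{i\xi G_1}\}=e^{\gamma\xi^2/2}\,\mathbb E\{\bar u(G_0)e^{i\gamma\xi G_0}\}.$$
By (5) and $t\le\sqrt A$,
$$\Big|\int u(x)e^{-x^2/(2A)}e^{i\xi x}dx\Big|\le CA\delta\,e^{\gamma\xi^2/2}.$$

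The function $\operatorname{sinc}^2(x/t)$ has integral $\pi t$. It is also the characteristic function of a variable bounded by $2/t=2L/A$. Therefore $F(\omega)=\int u(x)\chi(x)e^{-i\omega x}dx$ satisfies
$$|F(\omega)|\le\min\Big\{\pi t,\ CA\delta\exp\Big(\frac\gamma2\big(|\omega|+2L/A\big)^2\Big)\Big\}.\tag{6}$$

**(iii) The characteristic function of $T^\circ$.** By Lemma 3,
$$\kappa(\omega):=\mathbb E\,e^{i\omega T^\circ}=\operatorname{sinc}^2(\omega/L)\prod_{j=1}^J\frac{\cosh\big(\tau\sqrt{a_j^2-\omega^2}\big)}{\cosh(\tau a_j)}.$$
The $j$th factor of the product has modulus at most $2\exp\{\tau\sqrt{(a_j^2-\omega^2)_+}-\tau a_j\}$.

Since $a_j^2=\rho^2L^2-\pi^2(j\tau)^2/4$, comparing a right Riemann sum with its integral gives
$$\sum_j\tau\sqrt{(a_j^2-\omega^2)_+}\le\int_0^\infty\sqrt{(\rho^2L^2-\omega^2-\pi^2x^2/4)_+}\,dx=\frac{(\rho^2L^2-\omega^2)_+}{2}.$$
The equality is the formula for the area of a quarter ellipse. In the other direction, (4) gives
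$$\sum_j\tau a_j\ge\rho^2H-\tau\rho L\ge H-10-\sqrt A.$$
As $2^J\le2e^{\sqrt A}$, we obtain
$$|\kappa(\omega)|\le C\,e^{-H+2\sqrt A}\operatorname{sinc}^2(\omega/L)\,e^{(\rho^2L^2-\omega^2)_+/2}.\tag{7}$$

**(iv) Combining the bounds.** Both $\kappa$ and $u\chi$ are integrable, so Fourier inversion yields
$$\mathbb E\{u(T^\circ)\chi(T^\circ)\}=\frac1{2\pi}\int F(\omega)\kappa(\omega)\,d\omega.$$
On $|\omega|>\rho L$, use (7) and the first bound in (6). This range contributes at most $CtL\,e^{-H+2\sqrt A}=CAe^{-H+2\sqrt A}$.

On $|\omega|\le\rho L$, the function $\gamma(|\omega|+2L/A)^2+\rho^2L^2-\omega^2$ increases with $|\omega|$. Its maximum is
$$\gamma L^2(1-3/A)^2\le L^2(1-3/A).$$
Since $\delta=e^{-L^2/2}$, the second bound in (6) shows that this range contributes at most
$$CA\,e^{-H+2\sqrt A}\cdot Le^{-3L^2/(2A)}\le CA^{3/2}e^{-H+2\sqrt A}.$$

Finally, $t^2/A\le2/\pi$, so $\chi\ge e^{-1/\pi}\sin^2(1)>1/2$ on $[-t,t]$. Thus
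$$|\mathbb E\,u(T)|=\frac{|\mathbb E\{u(T^\circ)\chi(T^\circ)\}|}{\mathbb E\,\chi(T^\circ)}\le CA^{3/2}e^{-H+2\sqrt A}\le Ce^{-H+3\sqrt H},$$
where the last step uses $A\le4H/\pi$. ∎

### A.5 Proof of Theorem 4

We construct a bounded function that is at least $e^{-H-1}$ on $W$ and whose binomial averages are all $O(\delta)$. Lemma 2 then turns it into a testing problem. Put
$$x_k=\frac{k-n_1+D/2}{\sigma},\qquad M(\omega)=e^{-(L^2-\omega^2)_+/2}=\min\{1,\delta e^{\omega^2/2}\}.$$
Note that $|x_k|\le t$ for $k\in W$.

**(i) A bound for every distribution on $W$.** Let $w$ be a probability vector on $W$, and let $\hat w(z)=\sum_kw(k)e^{izx_k}$. We show that
$$\eta:=\max_{0\le\omega\le\pi\sigma}M(\omega)|\hat w(\omega)|\ge e^{-H-1}.\tag{8}$$
Taking $\omega=0$ gives $\eta\ge\delta$, which settles the case $s=1$.

For $s<1$, put $r=L\sqrt{1-s^2}$. On the unit disc, define
$$z(\zeta)=\frac{2r\zeta}{1+\zeta^2},\qquad g(\zeta)=\frac{r(1-\zeta^2)}{1+\zeta^2}.$$
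The functions $g\pm iz=r(1\pm i\zeta)/(1\mp i\zeta)$ have positive real part, so $\operatorname{Re}g\ge|\operatorname{Im}z|$. Since $|\hat w(z)|\le e^{t|\operatorname{Im}z|}$, the function $\hat w(z(\zeta))e^{-tg(\zeta)}$ is bounded and analytic on the disc. Its value at 0 is $e^{-tr}$.

At $\zeta=e^{i\theta}$ we have $z=r\sec\theta$, and $g$ is purely imaginary. Jensen's inequality for bounded analytic functions and the evenness of $|\hat w|$ on $\mathbb R$ give
$$-tr\le\frac2\pi\int_0^{\pi/2}\log|\hat w(r\sec\theta)|\,d\theta.\tag{9}$$

Where $r\sec\theta\le\pi\sigma$, the integrand is at most $\log\eta+(L^2-r^2\sec^2\theta)_+/2$. The remaining angles form an interval of length at most $L/(2\sigma)$. There the integrand is at most $0\le\log\eta+L^2/2$. It follows from (9) that
$$-tr\le\log\eta+\frac1\pi\int_0^{\arcsin s}(L^2-r^2\sec^2\theta)\,d\theta+\frac{L^3}\sigma=\log\eta+\frac{L^2}\pi\Big(\arcsin s-s\sqrt{1-s^2}\Big)+\frac{L^3}\sigma.$$
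Now $tr=(2L^2/\pi)s\sqrt{1-s^2}$, and $L^3/\sigma\le1$ for $n\ge n_0$. By (4), this proves (8).

**(ii) One function for all distributions.** Let $\mathcal V\subset[-1,1]^{N+1}$ be the convex hull of the functions
$$k\mapsto M(\omega)\cos(\omega x_k+\theta),\qquad0\le\omega\le\pi\sigma,\quad0\le\theta\le2\pi.$$
This set is compact. By (8), $\min_w\max_{v\in\mathcal V}\sum_kw(k)v(k)\ge e^{-H-1}$. The minimax theorem gives a single $v\in\mathcal V$ with
$$v(k)\ge e^{-H-1}\quad\text{for all }k\in W.\tag{10}$$

**(iii) Binomial averages.** For $N_1\sim\mathrm{Bin}(N,\lambda)$,
$$|\mathbb E\,e^{iyN_1}|=\{1-4\lambda(1-\lambda)\sin^2(y/2)\}^{N/2}\le\exp\{-2N\lambda(1-\lambda)\sin^2(y/2)\}.\tag{11}$$
Suppose first that $|\lambda-\lambda_n|\le2/\log n$, so that $N\lambda(1-\lambda)/\sigma^2=1+O(1/\log n)$. Take $y=\omega/\sigma$. Since $L^2\le\log n$, the right side of (11) is at most $Ce^{-\omega^2/2}$ for $0\le\omega\le L$. By monotonicity, it is at most $C\delta$ for $L\le\omega\le\pi\sigma$. Multiplying by $M(\omega)$ and taking convex combinations gives $|\mathbb E\,v(N_1)|\le C\delta$.

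To cover all $\lambda$, define
$$\vartheta(\lambda)=\min\{1,(2-|\lambda-\lambda_n|\log n)_+\},\qquad u(k)=\vartheta(k/N)\,v(k).$$
For $k\in W$ we have $|k/N-\lambda_n|\le D/N\le1/\log n$, so $u=v$ on $W$. For every $\lambda\in[0,1]$,
$$|\mathbb E\,u(N_1)|\le\vartheta(\lambda)|\mathbb E\,v(N_1)|+(\log n)\,\mathbb E|N_1/N-\lambda|\le C\delta+\frac{\log n}{2\sqrt N}\le C_1\delta,$$
for a constant $C_1\ge1$.

**(iv) The testing problem.** Let $c_1=\min(\alpha,1-\alpha)/(2C_1)$ and $h=\alpha+c_1u$. Then $h$ takes values in $(0,1)$, and all its binomial averages are within $\delta/2$ of $\alpha$. By (10), $h\ge a:=\alpha+c_1e^{-H-1}$ on $W$.

Lemma 2 with $\varepsilon=1/n$ gives $P_0$, $\mathcal Q$ and $\psi$ with the stated size and power, and
$$\inf_\phi R(\phi;\{P_0\},\mathcal Q)\ge\alpha+c_1e^{-H-1}-D/N-1/n.$$
The last two terms are $O(\sqrt{(\log n)/n})$, whereas $e^{-H}\ge\delta\ge n^{-1/2}\log n$. They are therefore absorbed for $n\ge n_0$. ∎

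### A.6 Proof of Corollary 2

Apply Theorem 3 with $b=\alpha$ and with $b=1$. Together with Theorem 4, this gives
$$ce^{-H}\le\mathcal E(D,\delta)\le Ce^{-H+3\sqrt H}.$$
Hence $\mathcal E\to0$ if and only if $H\to\infty$, and then $\log(1/\mathcal E)\sim H$. By (4), $H\asymp A\asymp D\sqrt{\log(1/\delta)/n}$. If $s\to0$, then $H\sim A=D\sqrt{\log(1/\delta)}/(\sqrt2\,\sigma)$. ∎

## B Supporting Lemmas

The first lemma constructs alternatives that the fixed-size samples cannot distinguish from a uniform null. Fix $\varepsilon\in(0,1)$ and a prime $q\ge2n^2/\varepsilon$. For $x\in[0,1)$, let $\bar x=\lfloor qx\rfloor\in\mathbb F_q$. For a polynomial $f$ over $\mathbb F_q$, define
$$S_f=\{(x,y)\in[0,1)^2:\bar y=f(\bar x)\},$$
a set of area $1/q$. Let $Q_f$ be uniform on $S_f$, and let $U$ be uniform on $[0,1)^2$.

**Lemma 1.** *Let $\mathcal Q$ consist of all tuples $(Q_{f_1},\dots,Q_{f_K})$ in which the $f_j$ are distinct and $\deg f_j<n_j$. In each tuple, $X$ is uniform in every group, and $Q_{f_i}(S_{f_j})\le n/q\le\varepsilon$ for $i\ne j$. Every test $\phi$ based on the fixed-size samples satisfies*
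$$\min_{Q\in\mathcal Q}\mathbb E_Q\phi\le\mathbb E_{(U,\dots,U)}\phi+\varepsilon.$$

*Proof.* Each vertical section of $S_f$ has length $1/q$, so $X$ is uniform. Distinct polynomials of degree less than $n$ agree at fewer than $n$ points, which gives the bound on $Q_{f_i}(S_{f_j})$.

Now draw the $f_j$ independently and uniformly, without requiring them to be distinct. With probability at least $1-n^2/(2q)$, all $n$ values of $\bar X$ are distinct. Given such covariates, Lagrange interpolation shows that the values of $\bar Y$ are independent and uniform on $\mathbb F_q$. The responses are then independent and uniform on $[0,1)$. The mixture is thus within $n^2/(2q)$ of $U^{\otimes n}$ in total variation.

Two of the $f_j$ coincide with probability at most $K^2/(2q)\le n^2/(2q)$. Conditioning on distinctness changes the mixture by at most this amount. ∎

The next lemma embeds a given function $h$ in a testing problem with two groups.

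**Lemma 2.** *Let $1\le N\le n$ and $a,\varepsilon\in(0,1)$. Suppose that $h:\{0,\dots,N\}\to[0,1]$ satisfies $h\ge a$ on $W$. With $\mathcal Q$ as in Lemma 1, there are a null pair $P_0$ and a test $\psi$ on $N$ triples such that $\max_k|h_{P_0}(k)-h(k)|\le\varepsilon$, $h_Q\equiv1$ for all $Q\in\mathcal Q$, and*
$$\inf_\phi R(\phi;\{P_0\},\mathcal Q)\ge a-D/N-\varepsilon.$$

*Proof.* Under $P_0$, let both groups be uniform on $[0,1)\times[0,a^{-1/N})$. Let $k$ be the number of labels equal to 1, and define $\psi$ as follows.

- If $k\in W$, reject when all responses are below 1. Otherwise reject with probability $(h(k)-a)/(1-a)$.
- If $k\notin W$, one group $j$ has more than $n_j$ observations. Reject when they all lie in a common set $S_f$ with $\deg f<n_j$. Otherwise reject with probability $h(k)$.

Under every $Q\in\mathcal Q$, this test rejects almost surely. Under $P_0$, all responses are below 1 with probability $a$, so $h_{P_0}=h$ on $W$. Outside $W$, a common $S_f$ exists with probability at most $q^{n_j}q^{-(n_j+1)}\le\varepsilon$. This proves the statements about $\psi$.

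For the risk, the law of the two samples under $P_0$ dominates $a^{n/N}U^{\otimes n}$. Put $b=\min_Q\mathbb E_Q\phi$. By Lemma 1,
$$R(\phi;\{P_0\},\mathcal Q)\ge a^{n/N}(b-\varepsilon)+1-b\ge a^{n/N}-\varepsilon.$$
Finally, $a^{n/N}\ge a+(D/N)\,a\log a\ge a-D/N$. ∎

**Lemma 3.** *The characteristic function of $\mathrm{Tel}(\tau,a)$ is $\cosh(\tau\sqrt{a^2-\omega^2})/\cosh(\tau a)$.*

*Proof.* By the Feynman–Kac formula for a two-state chain,
$$\mathbb E\Big[e^{i\omega\int_0^\tau V}\,\mathbb 1\{V(\tau)=V(0)\}\Big]=\frac12\operatorname{tr}\exp\left\{\tau\begin{pmatrix}i\omega-a&a\\a&-i\omega-a\end{pmatrix}\right\}.$$
The matrix has eigenvalues $-a\pm\sqrt{a^2-\omega^2}$, so the right side equals $e^{-a\tau}\cosh(\tau\sqrt{a^2-\omega^2})$. Divide by the value at $\omega=0$. ∎

The last lemma combines two standard approximations.

**Lemma 4.** *Let $\sigma_\lambda^2=N\lambda(1-\lambda)>0$, $\sigma>0$ and $G\sim N(0,1)$. For an absolute constant $C$,*
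$$d_{\rm TV}\big(\mathrm{Bin}(N,\lambda),\,[N\lambda+\sigma G]\big)\le C/\sigma_\lambda+C\,|\sigma_\lambda^2/\sigma^2-1|.$$

*Proof.* For $\sigma=\sigma_\lambda$, this is the discretized normal approximation for sums of independent indicators (Chen, Goldstein and Shao, 2011, Theorem 7.1). Changing the variance adds the total variation distance between $N(0,\sigma_\lambda^2)$ and $N(0,\sigma^2)$. If $|\sigma_\lambda^2/\sigma^2-1|\le1/2$, Pinsker's inequality bounds this distance by the second term. Otherwise the bound is trivial. ∎
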